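# WHEN GUARANTEED IMPROVEMENT FORCES HYPERGRAPH REINFORCEMENT LEARNING TO BE INDEPENDENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HygRL trains one joint policy per hyperedge and lets each agent average the policies it holds. Its improvement guarantee has a loss term that survives even when the hypergraph describes the environment exactly. We ask which base algorithms and aggregation rules can remove this term, in finite environments with no decomposition error and for updates that are continuous in the rewards. Call an agent *separated* if it lies in at least two hyperedges and every other agent lies in some hyperedge without it. Suppose an update raises the team return for all local rewards in $[-1,1]$ that give a nonzero policy gradient. We prove that, for rewards in an explicit neighborhood of zero, it must update every separated agent through that agent's marginal advantage alone. The hyperedge then acts as an independent learner. The separation condition is sharp. For one-state environments, we also show that no continuous aggregation rule repairs the HATRL update of a separated agent that is not updated first, and we bound from below the loss that a guarantee must concede to allow coordination. Conversely, exponential weights with geometric-mean aggregation remove the loss term.

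## 1 INTRODUCTION

Centralized training lets agents coordinate their updates, but its cost grows with the team. HygRL (Anonymous, 2026) confines it to the hyperedges of a hypergraph. Each hyperedge runs a centralized base algorithm on its local reward, and an agent in several hyperedges executes the mean of its policies. With HATRL (Zhong et al., 2024) as the base algorithm, one iteration loses at most $\sum_e M_eR_e$, where $R_e$ bounds the local reward. The constant $M_e$ vanishes for a single hyperedge. Under overlap, it contains the disagreement among an agent's policies, even if the decomposition is exact. One might hope that a better analysis, base algorithm or aggregation rule would give both guaranteed improvement and coordination within hyperedges.

Earlier work on combining policies studies particular rules or families of learners. Russell & Zimdars (2003) add component action values instead of arbitrating among preferred actions. Genest (1984) characterizes logarithmic pooling through compatibility with Bayesian updating, and Mustafaoglu et al. (2026) analyze averaging in natural parameters for a common objective. Shi et al. (2024) merge exact $f$-regularized optima in dual coordinates, and show that merging fails when $f$ is not a barrier. Zhao & Li (2026) show that per-agent greedy composition of a policy library can be unsafe. Liu & Xiong (2026) show that per-decision update rules miss gains from interactions, and recover those gains with centrally certified updates. None of these results constrains an arbitrary base algorithm and an arbitrary aggregation rule together.

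Our closest conceptual predecessors are in economics. Mount & Reiter (1974) study the dimension of message spaces, and Jordan (1982) shows that minimal dimension, with regularity and individual rationality, singles out competitive prices among efficient mechanisms. We borrow this viewpoint and treat a hyperedge's new policy as a message to its agent. Our contributions concern finite environments and are as follows.

**(i) Guaranteed improvement forces independent learning.** In an exact environment, consider a continuous update that improves whenever some agent's advantage has size at least $\tau$, for a small $\tau$. On moderate rewards, its update of a separated agent is exactly its update for a one-agent reward within $2\tau$ of that agent's marginal advantage (Theorem 1). Separation cannot be dropped (Proposition 1).

**(ii) Limits on aggregation and coordination.** These results concern one-state environments and continuous updates. When HATRL updates a separated agent after a teammate, it can fail to improve at an advantage proportional to that teammate's policy disagreement, under every continuous aggregation rule (Corollary 1). If an agent's policies in three or more hyperedges are trained separately, guaranteed improvement forces dual averaging on one-agent rewards and excludes the mean (Theorem 2). In a coordination game on separated agents, the return never exceeds 72 times the total loss conceded by the guarantee (Theorem 3).

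**(iii) A matching construction.** Exponential weights with geometric-mean aggregation improve monotonically in every exact environment. With decomposition errors, the part of the loss that accumulates over iterations is quadratic in the errors, and policy disagreement plays no role (Theorem 4).

## 2 MODEL FORMULATION

We use the hypergraphic multi-agent MDP of Anonymous (2026) with finite spaces. The hypergraph is $\mathcal H=(\mathcal N,\mathcal E)$, and $k=\max_e|e|$. Agent $i$ belongs to the hyperedges in $\mathcal E_i$, and $n_i=|\mathcal E_i|\ge1$. It has a state space $\mathcal S_i$, at least two actions, and a policy $\pi_i(a_i|s_i)$ in the polytope $\Pi_i$. Every local state has positive initial probability. We write $z=(s,a)$, $H=1/(1-\gamma)$, and $\|\cdot\|$ for the maximum norm. An environment is *one-state* if every $\mathcal S_i$ is a singleton.

Except in Theorem 4, the environment is *exact*, meaning that its error profile is zero. The marginal of the kernel $P(\cdot|z)$ on each hyperedge $e$ then depends only on $z_e$, and the team reward is $\sum_e r_e(z_e)$. The family $r=(r_e)$ is *admissible* if $\|r_e\|\le1$ for all $e$. We write $J_r(\pi)$ for the discounted team return.

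Let $p$ be the currently executed joint policy. Except in Theorem 3, it has full support. Draw $(s,a)$ from its normalized discounted occupancy. For a reward $\rho$ with advantage function $A^p_\rho$, the *marginal advantage* of agent $i$ is

$$g_i(\rho)(s_i,a_i)=\mathbb E\big[A^p_\rho(s,a)\mid s_i,a_i\big].$$

This is the signal of an independent learner, since estimating it requires no other agent's state or action. It belongs to the space of *private rewards*

$$W_i=\Big\{h:\mathcal S_i\times\mathcal A_i\to\mathbb R\ :\ \sum_{a_i}p_i(a_i|s_i)h(s_i,a_i)=0\text{ for all }s_i\Big\}.$$

Put $G_i(r)=\sum_{e\in\mathcal E_i}g_i(r_e)$ and $G(r)=(G_i(r))_i$. The policy gradient of $J_r$ vanishes at $p$ exactly when $G(r)=0$.

**Definition 1 (Round).** *Fix the kernel, the current policies, and all other data of the algorithm except the rewards. A round consists of base updates $T_{i,e}$, each mapping the local reward $r_e$ to a policy in $\Pi_i$, and aggregation rules $\Phi_i$. The next executed policy is*

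$$p_i'(r)=\Phi_i\big((T_{i,e}(r_e))_{e\in\mathcal E_i}\big).$$

*The round is continuous if the maps $T_{i,e}$ and $r\mapsto p'(r)$ are continuous.*

**Definition 2 (Guarantees).** *A round has slack $M$ if $J_r(p'(r))\ge J_r(p)-M$ for all admissible $r$. It is $\tau$-improving if $J_r(p'(r))>J_r(p)$ for all admissible $r$ with $\|G(r)\|\ge\tau$. It is improving if it is $\tau$-improving for every $\tau>0$.*

A continuous improving round has slack zero, because rewards with $G(r)\ne0$ are dense.

**Discussion.** A base update may know its whole local reward, the kernel and every current policy. It may use a joint critic, sequential updates or second-order information. The fixed data may include update orders, optimizer states and sampled trajectories. Only two features of HygRL are retained: a hyperedge does not see the other local rewards, and an agent receives one policy from each of its hyperedges.

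As in the one-step analysis of HygRL, a guarantee must hold for all rewards from the given policies. We do not cover discontinuous updates, guarantees that hold only on average over random choices, or guarantees that hold only at policies reached by training on the same rewards.

**Remark.** Anonymous (2026) forms local rewards as $\sum_{i\in e}r_i/n_i$ from agent rewards $r_i(z)$. Every family $(r_e)$ has this form if the indicator vectors of the hyperedges are linearly independent. On any hypergraph, it has this form after adding to each hyperedge a passive agent, with one state and one action, that receives $r_e$. Passive agents have nothing to learn, and we do not count them in $\mathcal N$.

**Definition 3.** *Agent $i$ is separated if $n_i\ge2$ and every $j\ne i$ lies in a hyperedge that does not contain $i$. A local reward $r_e$ is moderate if $\|r_e\|\le\frac12$ and $\sum_{j\in e}\|g_j(r_e)\|\le\frac12$.*

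Every reward with $\|r_e\|\le1/(4kH)$ is moderate. In a one-state environment, $\|r_e\|\le1/(4k)$ suffices. Interactions of size $\frac12$ with no marginal advantages are also moderate.

## 3 OUR METHOD

### 3.1 Cancellation by Neighboring Hyperedges

Our negative results exploit rewards that a hyperedge cannot see. If agent $i$ is separated, we can cancel every other agent's advantage in hyperedges that avoid $i$, without changing the policies that $i$ receives. We cancel the advantage of $i$ in a second hyperedge. A degree argument shows that a small correction then makes the team stand still.

It follows that the policy sent to $i$ must encode its marginal advantage. Since $\Pi_i$ and $W_i$ have the same dimension, Borsuk's theorem shows that it can encode nothing else.

### 3.2 Geometric-Mean Aggregation

For the positive result, let $\tilde J_e$ be the true return of the local reward of $e$, and let $\nabla_i$ denote the gradient in the entries of $p_i$. Starting from any full-support policies, iterate

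$$p_i(a|s)\propto\prod_{e\in\mathcal E_i}\pi_{i,e}(a|s)^{1/n_i},\qquad \pi'_{i,e}(a|s)\propto\pi_{i,e}(a|s)\exp\big(\alpha\nabla_i\tilde J_e(p)(s,a)\big),\tag{1}$$

with $\alpha=1/(2kH^3)$. Up to a constant at each state, the gradient is the marginal advantage times the discounted visitation of that state. It is therefore determined by the law of the hyperedge's own data. The ingredients of (1) are classical, and it serves to show that the requirements of our negative results can be met.

## 4 THEORETICAL ANALYSIS

We first constrain the base algorithm and then the aggregation rule. We next allow positive slack, and finally analyze (1). Complete proofs are in Appendix A.

**Theorem 1.** *In an exact environment, let a continuous round be $\tau$-improving, where $0<\tau\le1/(4k)$. Let $i$ be separated, let $e\in\mathcal E_i$, and let $r_e$ be moderate.*

*(a) There is a private reward $h\in W_i$ with $\|h\|\le1$ and $T_{i,e}(r_e)=T_{i,e}(h)$.*

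*(b) Every such $h$ satisfies $\|h-g_i(r_e)\|<2\tau$.*

*In particular, a continuous improving round satisfies*

$$T_{i,e}(r_e)=T_{i,e}\big(g_i(r_e)\big).\tag{2}$$

**Proposition 1.** *Consider a one-state environment with binary actions. If agent $i$ is not separated and shares a hyperedge with another agent, then some continuous improving round violates (2) on a moderate reward.*

**Discussion.** Identity (2) is exact and needs no smoothness or small step size. It says that the hyperedge cannot use an interaction between agents, or a teammate's advantage, to change the update of $i$. It cannot even use them to choose a step size. By Proposition 1, separation is precisely the property of the hypergraph that forces this.

We apply the theorem to the base algorithm analyzed by Anonymous (2026). In a one-state environment, its HATRL step visits the agents of $e$ in order and sets

$$\pi'_{i,e}=\arg\max_\pi\ \big\{H\,\mathbb E[r_e(a)]-C_e\,\mathrm{KL}(\pi_{i,e}\|\pi)\big\}.\tag{3}$$

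Here $a_i\sim\pi$, earlier agents follow their new policies for $e$, later agents follow $p$, and $C_e>0$ is fixed.

**Corollary 1.** *In a one-state environment, run (3) from full-support policies, with any fixed orders and any continuous aggregation rules. Suppose that $j$ precedes a separated agent $i$ in some hyperedge $e$. Then the round is not improving. If $\delta=\|\pi_{j,e}-p_j\|_{\rm TV}>0$, there are admissible rewards with*

$$\|G(r)\|\ge\tfrac14\min\{\delta,1/k\}\qquad\text{and}\qquad J_r(p'(r))\le J_r(p).$$

Any guarantee $J_r(p')\ge J_r(p)+c\|G(r)\|^2-M$ with $c>0$ for such a round thus needs $M\ge\frac c{16}\min\{\delta,1/k\}^2$. No continuous aggregation rule removes the disagreement term from a guarantee of this form.

**Corollary 2.** *In a one-state environment where two separated agents share a hyperedge, no continuous round raises the return for all real-valued rewards with $G(r)\neq0$.*

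With a single hyperedge such a round exists: apply a continuous improving round to $r/(1+\|r\|)$.

To constrain aggregation, we formalize HygRL's choice to train an agent's policies separately. In a one-state environment, let $X$ be the set of full-support policies of agent $i$. Let $V$ be the space of vectors in $\mathbb R^{\mathcal A_i}$ with sum zero, and let $\mathcal B=\{v\in V:\|v\|<1\}$.

**Assumption 1.** *Agent $i$ always aggregates by the same continuous map $\Phi:X^{\mathcal E_i}\to X$. For each $e\in\mathcal E_i$, there is a continuous map $U_e:X\times\mathcal B\to X$ with $U_e(x,0)=x$. Whenever $r_e$ equals $v(a_i)$ plus a constant, with $v\in\mathcal B$, the hyperedge replaces $\pi_{i,e}$ by $U_e(\pi_{i,e},v)$.*

The base updates in (1) and (3) both have this form.

**Theorem 2.** *In a one-state environment, suppose that Assumption 1 holds and that the round is improving at every full-support profile of hyperedge policies. If $n_i\ge2$, then $\Phi$ is not the arithmetic mean. If $n_i\ge3$, there are homeomorphisms $\theta_e:X\to V$ and a continuous map $F:V\to X$ such that*

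$$\theta_e(U_e(x,v))=\theta_e(x)+v,\qquad\Phi\big((x_e)_e\big)=F\Big(\sum_{e\in\mathcal E_i}\theta_e(x_e)\Big),$$

*and $\langle v,F(u+v)-F(u)\rangle>0$ for all $u,v\in V$ with $v\ne0$.*

**Discussion.** Shi et al. (2024) obtain addition in dual coordinates from a given regularizer. Theorem 2 assumes no regularizer and derives the coordinates. Since $\theta_e$ is onto, any one hyperedge can move the executed policy anywhere in the range of $\Phi$. The limited influence of each group under the mean is thus an obstacle to improvement.

Suppose also that $i$ is separated, the rounds are continuous, and all $\|r_e\|\le1/(4k)$. Then Theorems 1 and 2 give

$$p_i^t=F\Big(u^0+\sum_{s<t}G_i^s\Big),$$

where $u^0$ is set by the initialization and $G_i^s$ is the marginal team advantage at iteration $s$, taken modulo constants. This is independent dual averaging (Nesterov, 2009) with a monotone choice map. One vector per agent reproduces the behavior of all its hyperedge policies.

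The next theorem shows how much slack is needed for coordination.

**Theorem 3.** *Consider a one-state environment with four actions per agent. Let $\mathcal F\subseteq\mathcal E$ be such that no hyperedge meets two members of $\mathcal F$, and every member has at least three agents, at least two of them separated. There are admissible rewards $r$, with optimal return $H|\mathcal F|/6$, that have the following property. If $p^0$ is uniform and each $p^{s+1}$ is produced from $p^s$ by a continuous round of slack $M_s$, then*

$$J_r(p^t)\le72\sum_{s<t}M_s\qquad\text{for all }t.$$

*In contrast, when the hypergraph is a single hyperedge of three agents carrying the same local reward, a continuous improving round can come arbitrarily close to the optimum in one iteration.*

**Discussion.** Suppose all agents are separated, all hyperedges have at least three agents, and $n_i\le d$. Greedy selection gives $|\mathcal F|\ge|\mathcal E|/(kd)^2$. Reaching half the optimum then requires total slack at least $H|\mathcal E|/(864k^2d^2)$. For bounded $k$ and $d$, this is a constant fraction of the trivial bound $2H|\mathcal E|$. The proof also applies if hyperedges send arbitrary messages to their agents, provided $r\mapsto p'(r)$ is continuous.

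For the last theorem, we allow a nonzero error profile. The team reward is $\sum_e\tilde r_e(z)$ with $\|\tilde r_e\|\le1$. Each hyperedge has a surrogate reward $r_e(z_e)$ within $\epsilon_r(e)$ of $\tilde r_e$. It also has a surrogate kernel $P_e(\cdot|z_e)$ within total variation $\epsilon_p(e)$ of the marginal of $P(\cdot|z)$, for every $z$.

**Theorem 4.** *Let $\varepsilon_e=\epsilon_r(e)+2H\epsilon_p(e)$. On any hypergraph, the iterates of (1) with exact gradients have team returns satisfying*

$$J(p^t)\ge J(p^0)-H\sum_{e\in\mathcal E}\big(2\varepsilon_e+t\,\varepsilon_e^2\big).$$

*In an exact environment, every round of (1) is continuous and improving.*

Iterating Corollary 2 of Anonymous (2026) pays first-order errors and a disagreement term in every iteration. Update (1) pays the first-order errors once and has no disagreement term.

## 5 BENCHMARK HYPERGRAPHS

We report no experiments, but our structural conditions hold for three hypergraphs used by Anonymous (2026). In the 20-user wireless network, the hyperedges are the faces of a dodecahedron. In the two power grids, they are the triangles formed by joining each face center of a cube or dodecahedron to the vertices of that face. In each case, every agent lies in at least three hyperedges, and two agents share at most two. Every agent is therefore separated and has $n_i\ge3$. Our results concern guarantees over all admissible rewards on these hypergraphs, and do not dispute the reported performance on particular tasks.

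## 6 CONCLUSION

The disagreement term in HygRL's guarantee can be removed by changing the algorithm. For continuous updates, separated agents and moderate rewards, every change that guarantees strict improvement gives up the use of interactions within a hyperedge. Whether improvement in expectation over correlated random updates permits useful coordination remains open.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Technical Lemmas

We use the following standard facts (Deimling, 1985, Chapter 1). Let $B$ be a closed ball about zero in a finite-dimensional normed space $E$.

- A continuous map $B\to E$ with no zero on $\partial B$ has an integer degree. The degree is invariant under homotopies with no zero on $\partial B$. A map of nonzero degree has a zero in the interior of $B$.
- The identity has degree one, and an odd map has odd degree (Borsuk's theorem).
- A continuous injection from an open subset of $E$ into $E$ is an open map (invariance of domain).
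- A continuous map $B\to B$ has a fixed point (Brouwer's theorem).

Let $d_i^\pi(s_i)=\sum_t\gamma^t\Pr_\pi(s_{i,t}=s_i)$, which is positive. Define

$$y_i(\pi)(s_i,a_i)=d_i^\pi(s_i)\big(\pi_i(a_i|s_i)-p_i(a_i|s_i)\big).$$

**Lemma 1.** *The maps $g_j$ are linear, and $g_j(r_e)=0$ for $j\notin e$. If $h\in W_i$, then $g_i(h)=h$, $g_j(h)=0$ for $j\ne i$, and $J_h(\pi)=\langle h,y_i(\pi)\rangle$. Moreover, $y_i(\pi)$ is orthogonal to $W_i$ if and only if $\pi_i=p_i$.*

*Proof.* Advantages are linear in the reward. By exactness, $A^p_{r_e}$ depends only on $z_e$. It has mean zero over $a_e$ at each state, so $g_j(r_e)=0$ for $j\notin e$.

A private reward $h$ has mean zero under $p$ at every state. Its value function therefore vanishes, and $A_h^p=h$. This gives its marginal advantages. Subtracting the zero mean from $J_h(\pi)=\sum_{s_i,a_i}d_i^\pi(s_i)\pi_i(a_i|s_i)h(s_i,a_i)$ gives the formula for its return.

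Finally, if $y_i(\pi)\perp W_i$, then each row $y_i(\pi)(s_i,\cdot)$ is a multiple of $p_i(\cdot|s_i)$. The row sums to zero, so it vanishes. The converse is immediate. □

Choose a *host* $f_j\in\mathcal E_j$ for every agent $j$. For $v\in W=\prod_jW_j$, let $r\oplus v$ be the family obtained from $r$ by adding each $v_j$ to the reward of $f_j$. Lemma 1 gives $G(r\oplus v)=G(r)+v$.

**Lemma 2.** *Let a continuous round be $\tau$-improving. Suppose $G(r)=0$ and $\|r_e\|\le1-k\tau$ for all $e$. Then some $v\in W$ with $\|v\|<\tau$ satisfies $p'(r\oplus v)=p$.*

*Proof.* For $\lambda\in[0,1]$ and $\|v\|\le\tau$, the family $(\lambda r)\oplus v$ is admissible, since a hyperedge hosts at most $k$ agents. Let $Y_\lambda(v)$ be the orthogonal projection onto $W$ of

$$\big(y_j(p'((\lambda r)\oplus v))\big)_{j\in\mathcal N}.$$

It is continuous in $(\lambda,v)$. By Lemma 1, it vanishes exactly when the executed policy does not change.

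If $\|v\|=\tau$, then $\|G((\lambda r)\oplus v)\|=\tau$. The return increases, so $Y_\lambda(v)\ne0$. For these $v$ we also have

$$\langle v,Y_0(v)\rangle=J_{0\oplus v}\big(p'(0\oplus v)\big)>J_{0\oplus v}(p)=0.$$

The linear homotopy from $Y_0$ to the identity thus has no boundary zero. Hence $Y_1$ has degree one and has an interior zero. □

### A.2 Theorem 1, Proposition 1 and Corollaries 1–2

*Proof of Theorem 1.* We prove (b) first. Choose $f_i\in\mathcal E_i\setminus\{e\}$. For each $j\ne i$, choose a host $f_j$ that does not contain $i$. Let $r^0$ equal $r_e$ on $e$ and zero elsewhere, and set

$$r=r^0\oplus\big(-g_j(r_e)\big)_{j\in\mathcal N}.$$

Then $G(r)=0$. No host equals $e$ and $r_e$ is moderate, so every local reward in $r$ has norm at most $\frac12$. Lemma 2 gives $v$ with $\|v\|<\tau$ and $p'(r\oplus v)=p$. In $r\oplus v$, the hyperedges containing $i$ carry

$$r_e\ \text{ on }e,\qquad w:=v_i-g_i(r_e)\ \text{ on }f_i,\qquad0\ \text{ on the others}.$$

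Let $h$ be as in (a). Define the admissible family $r^*$ to be $h$ on $e$, $w$ on $f_i$, and zero on all other hyperedges of $\mathcal H$. Agent $i$ receives the same policies under $r^*$ as under $r\oplus v$. Hence $p_i'(r^*)=p_i$.

The team reward of $r^*$ is the private reward $h+w$. By Lemma 1, its return is zero both before and after the round, however the other agents move. Therefore $\|h+w\|=\|G(r^*)\|<\tau$, and

$$\|h-g_i(r_e)\|\le\|h+w\|+\|v_i\|<2\tau.$$

This proves (b) for every moderate reward.

For (a), write $T=T_{i,e}$, $g=g_i(r_e)$ and $B=\{u\in W_i:\|u\|\le2\tau\}$. Differences of policies lie in a space of dimension $|\mathcal S_i|(|\mathcal A_i|-1)=\dim W_i$, which we identify linearly with $W_i$. For $\lambda\in[0,1]$, define on $B$

$$K_\lambda(u)=T(\lambda g+u)-T(\lambda r_e),\qquad L_\lambda(u)=T\Big(\frac u{1+\lambda}\Big)-T\Big(\frac{-\lambda u}{1+\lambda}\Big).$$

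Both have the form $T(h)-T(\rho)$, where $\rho$ is moderate, $h\in W_i$, $\|h\|\le1$ and $h-g_i(\rho)=u$. By (b), neither vanishes on $\partial B$. Since $K_0=L_0$ and $L_1$ is odd, $K_1$ has odd degree. It has a zero $u$, and $h=g+u$ proves (a).

For an improving round, let $\tau\to0$. Continuity of $T$ gives (2). □

*Proof of Proposition 1.* Identify $p_l$ with the probability of action 1. Let $b_l(\rho)=\partial\,\mathbb E_p[\rho]/\partial p_l$ and $B_l=\sum_fb_l(r_f)$. Then $B=0$ exactly when $G(r)=0$. Use mean aggregation and the base updates

$$T_{l,f}(r_f)=p_l+\eta\,n_l\,b_l(r_f),$$

with one change for agent $i$.

- If some $j\ne i$ has $\mathcal E_j\subseteq\mathcal E_i$, replace $b_i$ by $b_i+b_j$. Then $p_i'-p_i=\eta(B_i+B_j)$.
- Otherwise $n_i=1$. Replace $b_i(r_f)$ by $b_i(r_f)/(1+\|r_f\|)$, and let $j$ be another agent in the hyperedge of $i$.

In both cases,

$$\langle B,p'-p\rangle\ge\tfrac\eta2\|B\|_2^2,\qquad\|p'-p\|_2\le2\eta\|B\|_2.$$

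The return has gradient $HB$ at $p$, and its Hessian is bounded uniformly over admissible rewards. For small $\eta>0$, all outputs are policies, and Taylor's theorem shows that the round is improving.

Take $e\ni i,j$ and $r_e=h_i+h_j$, where $h_i\in W_i$ and $h_j\in W_j$ are small and nonzero. Then $g_i(r_e)=h_i$. In the first case, (2) fails because $b_j(h_j)\ne0$. In the second, it fails because $h_j$ takes both signs, so $\|h_i+h_j\|>\|h_i\|$. □

*Proof of Corollary 1.* The objective in (3) is strictly concave and tends to $-\infty$ at the boundary. Its maximizer is unique, has full support, and is continuous in the linear term. The round is therefore continuous. Fix $w\in W_i$ with $\|w\|=1$.

Suppose $\delta>0$. Choose a set $A$ of actions with $\pi_{j,e}(A)-p_j(A)=\delta$. Put $u=\mathbf 1_A-p_j(A)$ and $r_e=\frac12u(a_j)w(a_i)$. All marginal advantages vanish, so $r_e$ is moderate.

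When $j$ is updated, agent $i$ follows $p_i$. The linear term is zero, so $\pi'_{j,e}=\pi_{j,e}$. When $i$ is updated, its expected reward is $\frac\delta2w(a_i)$. Thus $T_{i,e}(r_e)=T_{i,e}(\frac\delta2w)$. If the round were $\tau$-improving for $\tau=\frac14\min\{\delta,1/k\}$, Theorem 1(b) would give $\delta/2<2\tau\le\delta/2$, a contradiction.

Suppose $\delta=0$. Take $u\in W_j$ with $\|u\|=1$, and the moderate reward $r_e=\frac14u(a_j)(1+w(a_i))$. The penalty has zero derivative at $\pi_{j,e}=p_j$, so the update of $j$ gives $\beta:=\langle u,\pi'_{j,e}\rangle>0$. Then $T_{i,e}(r_e)=T_{i,e}(\beta w/4)$, whereas $g_i(r_e)=0$. By Theorem 1(b), the round is not $\tau$-improving for small $\tau$. □

*Proof of Corollary 2.* Suppose such a round exists. For every $c>0$, the maps $r_e\mapsto T_{i,e}(cr_e)$ define a continuous improving round. Hence (2) holds for all real-valued local rewards.

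Let $i,j\in e$ be separated, and take nonzero $h_i\in W_i$ and $h_j\in W_j$. Give $e$ the reward $h_i+h_j-Kh_ih_j$, and give all other hyperedges zero. The marginal advantages of $i$ and $j$ are $h_i$ and $h_j$. By (2), agent $i$ moves exactly as it would under the reward $h_i$ alone. Thus $\beta_i=\langle h_i,p_i'\rangle$ is positive and independent of $K$, and likewise for $\beta_j$. The return changes by $H(\beta_i+\beta_j-K\beta_i\beta_j)$, which is negative for large $K$. □

### A.3 Theorem 2

*Proof.* Give each $e\in\mathcal E_i$ a reward $v_e(a_i)$ with $v_e\in\mathcal B$, and give the other hyperedges zero. We call this a *move*. It takes a profile $\mathbf x=(x_e)_e$ to $\mathbf x'=(U_e(x_e,v_e))_e$. Improvement gives

$$\Big\langle\sum_ev_e,\ \Phi(\mathbf x')-\Phi(\mathbf x)\Big\rangle>0\qquad\text{whenever }\sum_ev_e\ne0.\tag{4}$$

If $\sum_ev_e=0$, add $\lambda w$ to one $v_e$, divide (4) by $\lambda$, and let $\lambda\downarrow0$. This gives $\langle w,\Phi(\mathbf x')-\Phi(\mathbf x)\rangle\ge0$ for every $w\in V$. Consequently,

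$$\Phi(\mathbf x')=\Phi(\mathbf x)\iff\sum_ev_e=0.\tag{5}$$

*Injectivity.* Let $n_i\ge2$, and suppose $U_e(x,v)=U_e(x,v')$. Give $-v$ to a second hyperedge and apply (5) to get $v'=v$. So $U_e(x,\cdot)$ is injective. By invariance of domain, it is an open map.

*The mean.* If $\Phi$ is the mean, then (5) gives $U_e(x,v)-x=x''-U_f(x'',-v)$ for all $x,x''\in X$ and $f\ne e$. Hence $U_e(\cdot,v)$ is a translation. It maps the bounded set $X$ into itself, so it is the identity for every $v$. This contradicts injectivity.

*Additivity.* Now let $e,f,f'\in\mathcal E_i$ be distinct, and let $v,w,v+w\in\mathcal B$. Suppose that for some $\lambda\in[0,1]$ and $u\in\mathcal B$,

$$U_e(U_e(x,v),\lambda w)=U_e(x,u).$$

On $(e,f,f')$, perform the move $(v,-v,0)$ and then the move $(\lambda w,0,-\lambda w)$. Both preserve $\Phi$. Together they reach the same profile as the single move $(u,-v,-\lambda w)$. By (5), $u=v+\lambda w$.

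Consider the set of $\lambda\in[0,1]$ with $U_e(U_e(x,v),\lambda w)=U_e(x,v+\lambda w)$. It is closed and contains zero. We have just shown that it is also the set of $\lambda$ for which the left side lies in the open set $U_e(x,\mathcal B)$. It is therefore all of $[0,1]$, and

$$U_e(U_e(x,v),w)=U_e(x,v+w).\tag{6}$$

*Coordinates.* For $v\in V$, let $\hat U_e(\cdot,v)$ be the $N$-fold iterate of $U_e(\cdot,v/N)$, for any integer $N>\|v\|$. By (6), passing to a common multiple shows that the choice of $N$ does not matter. Equation (6) also shows that sufficiently small steps commute and add. So $\hat U_e$ is a continuous action of the additive group $V$ on $X$. Its orbits are open and $X$ is connected, so the action is transitive.

Applying (4) $N$ times gives

$$\big\langle v,\ \Phi(\hat U_e(x_e,v),\mathbf x_{-e})-\Phi(\mathbf x)\big\rangle>0\qquad(v\ne0).\tag{7}$$

In particular, no nonzero $v$ fixes a point. For a fixed $x^0\in X$, the map $v\mapsto\hat U_e(x^0,v)$ is thus a continuous open bijection from $V$ to $X$. Its inverse $\theta_e$ satisfies $\theta_e(U_e(x,v))=\theta_e(x)+v$.

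In these coordinates, (5) says that $\Phi$ is locally constant, hence constant, on each affine subspace $\{\sum_e\theta_e=u\}$. This defines the continuous map $F$. Its strict monotonicity is (7). □

### A.4 Theorem 3

*Proof.* Mark one action of each agent $m$. Let $\sigma_m$ be its indicator and $x_m$ its executed probability. In every $e\in\mathcal F$, select distinct agents $i,j,l$ with $i$ and $j$ separated, and call $i$ and $j$ *partners*. Set

$$r_e=\tfrac16\,(5\sigma_i\sigma_j-2\sigma_i-2\sigma_j-\sigma_l).\tag{8}$$

All other local rewards are zero. The triples are disjoint, and (8) has maximum $\frac16$. Its expectation is the same polynomial in $(x_i,x_j,x_l)$, whose partial derivatives are at most $\frac12$ in absolute value on the unit cube.

*One round.* Fix a round of slack $M$, and let $\Delta_m$ be the change in $x_m$ under $r$. Let $S$ consist of at most one partner from each triple, and write $m^*$ for the partner of $m$. We claim that

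$$\sum_{m\in S}\tfrac16\,(2-5x_{m^*})\,\Delta_m\le M/H.\tag{9}$$

Let $O$ be the set of remaining agents in the triples that meet $S$. For each $o\in O$, separation gives a hyperedge $f_o\ni o$ that avoids the member of $S$ in the triple of $o$. No hyperedge meets two members of $\mathcal F$. Hence $f_o$ avoids all of $S$, is not in $\mathcal F$, and is chosen by at most two agents.

For $c\in[-\frac12,\frac12]^O$, define $r^c$ as follows. Keep (8) on the members of $\mathcal F$ that meet $S$, set all other rewards to zero, and add $c_o\sigma_o$ to $f_o$ for each $o\in O$. This family is admissible. It agrees with $r$ on every hyperedge that meets $S$, so each $m\in S$ still moves by $\Delta_m$.

Let $D_o(c)$ be the change in $x_o$ under $r^c$. By Brouwer's theorem, the map that clips each coordinate of $c-D(c)$ to $[-\frac12,\frac12]$ has a fixed point. At that point,

$$c_oD_o(c)=-\tfrac12|D_o(c)|\qquad\text{for every }o\in O.$$

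Evaluate the change in return under $r^c$ by moving the agents of $S$ first and those of $O$ afterwards. We obtain

$$-\frac MH\le\sum_{m\in S}\tfrac16(5x_{m^*}-2)\Delta_m+\sum_{o\in O}\Big(\tfrac12|D_o(c)|+c_oD_o(c)\Big).$$

The last sum is zero, which proves (9).

*Many rounds.* Call a triple *low* if both partners have $x_m\le\frac13$. In a low triple, $2-5x_{m^*}\ge\frac13$. Apply (9) once to the first partners of low triples that move upward, and once to the second partners that do so. The total upward movement of partners in low triples during round $s$ is then at most $36M_s/H$.

Initially $x_m=\frac14$. A triple needs upward movement of at least $\frac1{12}$ to stop being low. So at most $(432/H)\sum_{s<t}M_s$ triples are not low at time $t$. Each of these has return at most $H/6$. A low triple has return at most zero, since $5x_ix_j\le2x_i$. This proves the bound.

*A single hyperedge.* Let $T$ be the joint update (1) at the uniform policy. It is continuous and improving by Theorem 4. Let $r^0$ be the reward (8), and fix $0<\epsilon<\frac1{10}$. The uniform policy has return $-\frac{15}{16}\cdot\frac H6$. The policy $T(r^0)$ has a larger return, and has $x_i=x_j$ by symmetry.

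Starting from $T(r^0)$, first lower $x_l$ to a positive value at most $\epsilon$. Then move $x_i=x_j$ to $1-\epsilon$. The first stage does not lower the return. During the second, the return is at least $(-\frac45-\epsilon)\frac H6$, since $5x^2-4x\ge-\frac45$. We obtain a path $\xi:[0,1]\to\prod_m\Pi_m$ of full-support policies, all strictly better than uniform. The return of $\xi(1)$ tends to the optimum as $\epsilon\to0$.

Let $\phi$ be a continuous $[0,1]$-valued function of the reward that equals one at $r^0$ and vanishes outside a neighborhood of $r^0$. Define

$$T'(r)=T(r)+\xi(\phi(r))-\xi(0).$$

The path is compact. If the neighborhood is small enough, $T'(r)$ is therefore a policy that strictly improves on the uniform one for every $r$ in it. Elsewhere $T'=T$. So $T'$ is a continuous improving round with $T'(r^0)=\xi(1)$. □

### A.5 Theorem 4

*Proof.* Clip each surrogate reward to $[-1,1]$, which does not increase its error. Let $J_e$ be the return in the surrogate model of $e$, started from the true initial marginal. Put $\Psi=\sum_eJ_e$. For one round, write $\Delta_i=p_i'-p_i$ and $b_i=\max_s\|\Delta_i(\cdot|s)\|_1$.

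*Model error.* Run the true and surrogate models under the same local policies, which may depend on time. Couple their initial local states, and couple their local actions while those states agree. Each transition breaks the coupling with probability at most $\epsilon_p(e)$. The expected local rewards at time $t$ thus differ by at most $\epsilon_r(e)+2t\epsilon_p(e)$. Summing with discounts gives

$$|\tilde J_e(\pi)-J_e(\pi)|\le H\varepsilon_e\qquad\text{for all }\pi.\tag{10}$$

We can write $\Delta_i=\frac{b_i}2(\nu-\nu')$ for two policies $\nu,\nu'$, by scaling its positive and negative parts and padding them equally. The expected reward at time $t$ is multilinear in the $t+1$ policies that agent $i$ uses up to that time. Its derivative in direction $\Delta_i$ is therefore a sum of $t+1$ terms. Each is $b_i/2$ times a difference of expected rewards under two time-dependent policies. It follows that

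$$\big|\langle\nabla_i\tilde J_e(p)-\nabla_iJ_e(p),\Delta_i\rangle\big|\le b_i\sum_{t\ge0}(t+1)\gamma^t\big(\epsilon_r(e)+2t\epsilon_p(e)\big)\le2H^2\varepsilon_eb_i.\tag{11}$$

*Curvature.* Let $D=\sum_{i\in e}b_i$. In the surrogate model, the performance difference identity (Kakade & Langford, 2002) reads

$$J_e(p')-J_e(p)=\sum_{s_e}d^{p'}(s_e)\sum_{a_e}(p_e'-p_e)(a_e|s_e)\,Q^p(s_e,a_e),$$

where $d^{p'}$ is the discounted state occupancy, of mass $H$, and $|Q^p|\le H$.

The joint action laws differ by at most $D$ in $\ell_1$. Hence $\|d^{p'}-d^p\|_1\le\sum_t\gamma^ttD=\gamma H^2D$, and replacing $d^{p'}$ by $d^p$ costs at most $\gamma H^3D^2$. By telescoping, $p_e'-p_e$ differs from its part linear in $(\Delta_i)$ by at most $\sum_{i<j}b_ib_j\le D^2/2$ in $\ell_1$. This replacement costs at most $H^2D^2/2$. Since $\gamma H+1=H$ and $D^2\le k\sum_{i\in e}b_i^2$,

$$J_e(p')-J_e(p)\ge\sum_{i\in e}\big(\langle\nabla_iJ_e(p),\Delta_i\rangle-kH^3b_i^2\big).\tag{12}$$

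*Ascent.* Let $\Gamma_i=\sum_{e\in\mathcal E_i}\nabla_i\tilde J_e(p)$. By (1), $p_i'\propto p_i\exp(\alpha\Gamma_i/n_i)$ at each state. Pinsker's inequality gives

$$\langle\Gamma_i,\Delta_i\rangle=\frac{n_i}\alpha\sum_s\Big(\mathrm{KL}\big(p_i'(\cdot|s)\,\|\,p_i(\cdot|s)\big)+\mathrm{KL}\big(p_i(\cdot|s)\,\|\,p_i'(\cdot|s)\big)\Big)\ge2kH^3n_ib_i^2.$$

Combining this with (11) and (12), and then minimizing each quadratic, yields

$$\Psi(p')-\Psi(p)\ge\sum_e\sum_{i\in e}\big(kH^3b_i^2-2H^2\varepsilon_eb_i\big)\ge-H\sum_e\varepsilon_e^2.\tag{13}$$

Sum (13) over $t$ rounds and apply (10) at both ends to obtain the stated bound.

In an exact environment, $J=\Psi$, and $\Gamma_i=d_i^pG_i(r)$ up to a constant at each state. A nonzero row of $G_i(r)$ has mean zero under $p_i$, so it is not constant. Thus $G(r)\ne0$ implies that some $b_i>0$, and the first inequality in (13) gives strict improvement. The gradients are linear in the rewards, so the round is continuous. □
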